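# SIGNED ANCHOR WEIGHTS IN ITERATIVE ALGORITHMS FOR ZEROS OF ACCRETIVE OPERATORS

Claude

*Autonomous unpublished manuscript*

**Abstract.** One of two anchored resolvent iterations introduced by Song is the other one with anchor weights that may be negative. We determine which real weights are admissible. For m-accretive operators with a zero, with relaxation parameters eventually bounded away from $1$ and steps bounded away from $0$, we give conditions on the weights that are necessary and sufficient for strong convergence to the resolvent limit of the anchor in all uniformly convex spaces with a uniformly Gâteaux differentiable norm. Under Song's conditions on the other parameters, uniform convexity can be replaced by convergence of the resolvents. As an application, we find the critical contraction coefficient for viscosity approximation with signed weights.

*2020 Mathematics Subject Classification.* 47H06, 47J25, 65J15.

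*Key words and phrases.* accretive operators, Halpern iteration, signed weights, strong convergence.

## 1. Introduction

All Banach spaces in this paper are real, and $J$ denotes the normalized duality mapping of a space $E$. An operator $A:D(A)\subset E\to2^E$ is *accretive* if $\|x-y\|\le\|x-y+r(x'-y')\|$ whenever $x'\in Ax$, $y'\in Ay$ and $r>0$. It is *m-accretive* if, in addition, $I+rA$ is onto for all $r>0$. In that case the resolvents $J_r=(I+rA)^{-1}$ are nonexpansive self-mappings of $E$, and each has the fixed point set $F=A^{-1}0$.

To approximate a point of $F$, Song [10] proposed two schemes with an anchor $u$:

$$x_{n+1}=\alpha_nu+\beta_nx_n+(1-\alpha_n-\beta_n)J_{r_n}x_n,\tag{1.1}$$

$$x_{n+1}=\beta_nx_n+(1-\beta_n)J_{r_n}(\alpha_nu+(1-\alpha_n)x_n).\tag{1.2}$$

He studied them in reflexive spaces with a uniformly Gâteaux differentiable norm, for $\alpha_n,\beta_n\in(0,1)$ and $r_n>0$ satisfying

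- (C1) $\alpha_n\to0$;
- (C2) $\sum_n\alpha_n=+\infty$;
- (C3) $0<\liminf\beta_n\le\limsup\beta_n<1$;
- (C4) $\liminf r_n>0$ and $r_n/r_{n+1}\to1$.

The necessity of (C1) and (C2) for nonnegative weights goes back to Halpern [3]. Their sufficiency for averaged mappings is due to Suzuki [12] and to Chidume and Chidume [2]. The condition on $r_n/r_{n+1}$ was later removed by Wang and Cui [17] in Hilbert spaces. For $\beta_n=0$, it was removed by Aoyama and Toyoda [1] in uniformly convex spaces with a uniformly Gâteaux differentiable norm. None of these results allows negative weights.

Negative weights are nevertheless already present in [10]. If $\{x_n\}$ satisfies (1.2), then $z_n=\alpha_nu+(1-\alpha_n)x_n$ satisfies (1.1) with the parameters

$$\tilde\beta_n=\beta_n\frac{1-\alpha_{n+1}}{1-\alpha_n},\qquad \tilde\alpha_n=\alpha_{n+1}-\tilde\beta_n\alpha_n.\tag{1.3}$$

For $\beta_n=0$ this is a known equivalence (see Wang [16]). For $\beta_n>0$, however, $\tilde\alpha_n$ may be negative. Take $\beta_n=1/2$, with $\alpha_n=1/n$ for even $n$ and $\alpha_n=1/(3n)$ for odd $n$. Then $\tilde\alpha_n\sim-1/(6n)$ for even $n$, so the negative weights are not even summable. Thus the anchor may repel the iterates a great deal without preventing convergence, and we ask: *for exactly which real sequences $\{\alpha_n\}$ does (1.1) converge?*

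Negative weights can move the iterates out of $\overline{D(A)}$, so we work with m-accretive operators. Our standing assumption on the parameters of (1.1) is

- (C0) $\alpha_n<1$, $\beta_n\ge0$, $\gamma_n:=1-\alpha_n-\beta_n\ge0$, $r_n>0$, $\limsup\beta_n<1$ and $\liminf r_n>0$.

The answer involves two further conditions, both trivial for nonnegative weights:

- (C5) $\displaystyle\liminf_{m\to\infty}\ \inf_{n\ge m}\sum_{k=m}^n\alpha_k\ge0$;
- (C6) there are $K\ge1$ and $K'\ge0$ such that $\displaystyle\sum_{k=m}^n|\alpha_k|\le K\sum_{k=m}^n\alpha_k+K'$ for all $n\ge m\ge1$.

We write $Pu=\lim_{t\to\infty}J_tu$ when this strong limit exists.

**Main Theorem.** *Fix sequences satisfying (C0). The following are equivalent.*

1. *The weights satisfy (C1), (C2), (C5) and (C6).*
2. *The iteration (1.1) converges strongly to $Pu$ in every uniformly convex space $E$ with a uniformly Gâteaux differentiable norm, for every m-accretive $A$ with a zero and all $u,x_1\in E$.*
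3. *The same holds for Lipschitz m-accretive operators with a zero in smooth, strictly convex spaces of dimension at most two.*

*If (C3) and (C4) also hold, then statement 1 implies strong convergence to $Pu$ in every space with a uniformly Gâteaux differentiable norm, for every m-accretive $A$ with a zero such that $Py$ exists for all $y\in E$.*

The usual proofs for nonnegative weights need only an upper bound for $\langle u-Pu,J(x_n-Pu)\rangle$. Such a bound is of no use at a step with $\alpha_n<0$. We show instead that, on approximate zeros, this quantity is almost a function of the distances to finitely many true zeros (Lemma 2.4). Those distances have controlled variation, so we can sum by parts.

Sufficiency is proved in Section 3 and necessity in Section 4. Section 5 treats (1.2) and viscosity approximation. There we also show that, with signed weights, convergence for all anchors no longer implies convergence for all contractions.

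## 2. Preliminaries and basic results

Let $A$ be m-accretive with $F\ne\emptyset$. We use the resolvent identity (see [14])

$$J_rx=J_t\Big(\frac trx+\Big(1-\frac tr\Big)J_rx\Big),\qquad r,t>0,\tag{2.1}$$

and its consequences

$$\|J_rx-J_tx\|\le\Big|1-\frac tr\Big|\,\|x-J_rx\|,\qquad \|x-J_tx\|\le\Big(2+\frac tr\Big)\|x-J_rx\|.\tag{2.2}$$

If the norm of $E$ is uniformly Gâteaux differentiable, then $J$ is single-valued and norm-to-weak\* uniformly continuous on bounded sets [14]. Hence, for each fixed $w\in E$,

$$\|x+sw\|^2=\|x\|^2+2s\langle w,Jx\rangle+o(s)\qquad(s\to0),\tag{2.3}$$

uniformly for $x$ in bounded sets.

We say that $A$ has *property* (R) if $Py=\lim_{t\to\infty}J_ty$ exists for every $y\in E$.

**Lemma 2.1** (Reich [9], Takahashi and Ueda [15]). *Let $E$ be reflexive with a uniformly Gâteaux differentiable norm, and let its nonempty bounded closed convex subsets have the fixed point property for nonexpansive mappings. Then every m-accretive operator with a zero has property* (R).

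This applies in particular when $E$ is uniformly convex with a uniformly Gâteaux differentiable norm. According to the recent preprint [7], the fixed point hypothesis holds in every reflexive space. We do not use that result.

Suppose that (R) holds. Then $P$ is nonexpansive and fixes $F$. It maps into $F$, because $\|J_1J_ty-J_ty\|\le\|y-J_ty\|/t\to0$. Moreover, (2.1) gives $J_{t/s}u=J_t(su+(1-s)J_{t/s}u)$. Letting $t\to\infty$, we obtain

$$P(Pu+s(u-Pu))=Pu,\qquad0<s\le1.\tag{2.4}$$

**Lemma 2.2** (Suzuki [11, Lemma 2.2]). *Let $\{x_n\}$ and $\{y_n\}$ be bounded sequences in a Banach space with $x_{n+1}=\beta_nx_n+(1-\beta_n)y_n$, where $\beta_n\in[0,1]$ satisfies (C3). If $\limsup(\|y_{n+1}-y_n\|-\|x_{n+1}-x_n\|)\le0$, then $\|x_n-y_n\|\to0$.*

**Lemma 2.3.** *Let $\{\alpha_n\}$ be bounded with $\sum|\alpha_n|=\infty$. Let $\{b_n\}$ satisfy*

$$\sum_{k=m}^nb_k\ge\theta\sum_{k=m}^n|\alpha_k|-C\qquad(n\ge m),$$

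*where $\theta>0$ and $C\ge0$. Suppose that $d_n,\varepsilon_n\ge0$ and $d_{n+1}\le e^{-b_n}d_n+|\alpha_n|\varepsilon_n$. If $\{\varepsilon_n\}$ is bounded, so is $\{d_n\}$. If $\varepsilon_n\to0$, then $d_n\to0$.*

*Proof.* Put $a=\sup|\alpha_k|$ and $T_k=\sum_{j=k}^n|\alpha_j|$. Since

$$|\alpha_k|e^{-\theta T_{k+1}}\le e^{\theta a}\int_{T_{k+1}}^{T_k}e^{-\theta s}\,ds,$$

iteration from $m$ to $n$ gives

$$d_{n+1}\le e^C\Big(e^{-\theta T_m}d_m+\theta^{-1}e^{\theta a}\sup_{k\ge m}\varepsilon_k\Big).$$

Both assertions follow. □

The next lemma takes over the role that Opial's lemma [8] plays in Hilbert spaces. The device of minimizing a limit of squared distances is taken from [15], and the last step uses McShane's formula [6]. For a finite set $G\subset F$, put

$$d_G(x,y)=\sum_{q\in G}\big|\,\|x-q\|-\|y-q\|\,\big|.$$

**Lemma 2.4.** *Let $E$ have a uniformly Gâteaux differentiable norm, and let $A$ be m-accretive with $F\neq\emptyset$ and property* (R). *Fix $u\in E$ and $\rho>0$, and put*

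$$p=Pu,\qquad h(x)=\langle u-p,J(x-p)\rangle,\qquad H=\rho\|u-p\|,$$

$$Z_\delta=\{x:\|x-p\|\le\rho,\ \|x-J_1x\|\le\delta\}.$$

*For every $\varepsilon>0$ there are $\delta>0$, $L\ge0$, a finite set $G\subset F$ and a function $g:E\to[-H,0]$ such that*

$$|g(x)-g(y)|\le L\,d_G(x,y)\quad(x,y\in E),\qquad |h-g|\le\varepsilon\ \text{ on }Z_\delta.$$

*Proof.* Write $w=u-p$. Consider a family $\{x_\lambda\}$ with $\|x_\lambda-p\|\le\rho$ such that $\|x_\lambda-J_1x_\lambda\|\to0$ along an ultrafilter $\mathcal U$. Associate with it the functions

$$\varphi(y)=\lim_{\mathcal U}\|x_\lambda-y\|^2,\qquad\dot\varphi(y)=\lim_{\mathcal U}\langle w,J(x_\lambda-y)\rangle.$$

Both are continuous. By (2.2), $\varphi(J_ty)\le\varphi(y)$ for all $t>0$. Together with (2.3), this yields

$$\varphi(Py)\le\varphi(y),\qquad\varphi(y+sw)=\varphi(y)-2s\dot\varphi(y)+o(s),\tag{2.5}$$

where the expansion is uniform for $y$ in bounded sets.

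**Step 1.** *For all small $\delta$, we have $h\le\varepsilon$ on $Z_\delta$.*

Otherwise there is a family as above with $\dot\varphi(p)\ge\varepsilon$. But (2.4) and (2.5) give $\varphi(p)\le\varphi(p+sw)$ for $0<s\le1$. Hence $\dot\varphi(p)\le0$, a contradiction.

**Step 2.** *There are $G$ and $\delta$ such that $|h(x)-h(x')|\le\varepsilon$ whenever $x,x'\in Z_\delta$ and $d_G(x,x')\le\delta$.*

Suppose not. For each pair $\lambda=(G,\delta)$ choose a counterexample $x_\lambda,x'_\lambda$. Direct the pairs by enlarging $G$ and decreasing $\delta$, and take an ultrafilter containing the tails. The two families yield functions $\varphi$ and $\psi$ satisfying (2.5), with

$$\varphi=\psi\ \text{ on }F,\qquad|\dot\varphi(p)-\dot\psi(p)|\ge\varepsilon.\tag{2.6}$$

Fix $c\in(0,1)$, and put

$$\Phi(y)=\|y-p\|^2+c\varphi(y)+c\psi(y),\qquad\mu=\inf_E\Phi\le\Phi(p)\le2c\rho^2.$$

None of the three terms of $\Phi$ increases when $y$ is replaced by $Py$. So for $0<s\le\sqrt c$ we can choose $q_s\in F$ with $\Phi(q_s)\le\mu+s^2$. Then

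$$\|q_s-p\|^2\le c(2\rho^2+1).\tag{2.7}$$

By (2.3) and (2.5), as $s\to0$,

$$\Phi(q_s+sw)+\Phi(q_s-sw)=2\Phi(q_s)+o(s).$$

Since $\Phi(q_s-sw)\ge\mu$, the point $y_s=q_s+sw$ satisfies $\Phi(y_s)\le\mu+o(s)$. Therefore $\Phi(y_s)-\Phi(Py_s)=o(s)$. This difference is a sum of three nonnegative terms, so

$$\varphi(y_s)-\varphi(Py_s)=o(s),\qquad\psi(y_s)-\psi(Py_s)=o(s).$$

Now $Py_s$ and $q_s$ belong to $F$, where $\varphi=\psi$. Consequently

$$[\varphi(y_s)-\varphi(q_s)]-[\psi(y_s)-\psi(q_s)]=o(s).$$

By (2.5), this means that $\dot\varphi(q_s)-\dot\psi(q_s)\to0$ as $s\to0$.

Thus for every $c\in(0,1)$ there is a point satisfying (2.7) at which $|\dot\varphi-\dot\psi|\le c$. Letting $c\to0$ gives $\dot\varphi(p)=\dot\psi(p)$, contrary to (2.6).

**Step 3.** *Construction of $g$.*

Decrease $\delta$ so that Steps 1 and 2 both apply. Note that $p\in Z_\delta$ and $|h|\le H$ on $Z_\delta$. Put $L=2H/\delta$ and

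$$g_0(x)=\inf_{y\in Z_\delta}\{h(y)+L\,d_G(x,y)\},\qquad g=\min\{g_0,0\}.$$

Then $-H\le g\le0$, and $g$ has the required Lipschitz property.

Let $x,y\in Z_\delta$. If $d_G(x,y)\le\delta$, then $h(y)\ge h(x)-\varepsilon$. Otherwise $h(y)+Ld_G(x,y)\ge H\ge h(x)$. Hence $h-\varepsilon\le g_0\le h$ on $Z_\delta$. Since also $h\le\varepsilon$ there, $|h-g|\le\varepsilon$ on $Z_\delta$. □

## 3. The strong convergence of iterations

**Theorem 3.1.** *Let $E$ have a uniformly Gâteaux differentiable norm, and let $A$ be m-accretive with $F\ne\emptyset$ and property* (R). *Assume (C0), (C1), (C2), (C5), (C6) and one of the following:*

*(a) (C3) and (C4) hold;*

*(b) $E$ is uniformly convex.*

*Then, for all $u,x_1\in E$, the sequence defined by (1.1) converges strongly to $Pu$.*

*Proof.* Put $p=Pu$. By (C0) and (C1), there is $\gamma>0$ with $\gamma_n\ge\gamma$ for large $n$.

**Step 1.** *The sequence is bounded, and its distances to zeros have controlled variation.*

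For $q\in F$,

$$\|x_{n+1}-q\|\le(1-\alpha_n)\|x_n-q\|+|\alpha_n|\,\|u-q\|.\tag{3.1}$$

Since $1-\alpha_n\le e^{-\alpha_n}$, Lemma 2.3 and (C6) show that $\{x_n\}$ is bounded. Choose $\rho>0$ with $\|x_n-p\|\le\rho$ for all $n$, and let $h$, $H$ and $Z_\delta$ be as in Lemma 2.4.

By (3.1), the increments of $\|x_k-q\|$ are at most a constant times $|\alpha_k|$. The sum of their absolute values is twice the sum of their positive parts minus a bounded telescoping sum. Hence there is $C_q$ such that

$$\sum_{k=m}^{n-1}\big|\,\|x_{k+1}-q\|-\|x_k-q\|\,\big|\le C_q\Big(1+\sum_{k=m}^{n-1}|\alpha_k|\Big)\qquad(n>m).\tag{3.2}$$

**Step 2.** *For all $\delta,\Lambda>0$ there is $B$ with the following property. For large $m$, every interval $[m,n]$ with $\sum_{k=m}^n|\alpha_k|\le\Lambda$ contains at most $B$ indices $k$ with $x_k\notin Z_\delta$.*

By (2.2) and $\inf r_k>0$, there is $\delta'>0$ such that $x_k\notin Z_\delta$ implies $\|x_k-J_{r_k}x_k\|\ge\delta'$.

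In case (a) we follow the argument of [10], which does not depend on the sign of $\alpha_n$. For large $n$, write $x_{n+1}=\beta_nx_n+(1-\beta_n)y_n$, where

$$y_n=J_{r_n}x_n+\frac{\alpha_n}{1-\beta_n}(u-J_{r_n}x_n)=J_{r_n}x_n+o(1).$$

By (2.2) and (C4), $\|y_{n+1}-y_n\|\le\|x_{n+1}-x_n\|+o(1)$. Lemma 2.2 gives $\|x_n-J_{r_n}x_n\|\to0$, so we may take $B=0$.

In case (b), let $x_k\notin Z_\delta$ and $y=J_{r_k}x_k$. Then $\|y-p\|\le\|x_k-p\|\le\rho$ and $\|x_k-y\|\ge\delta'$. By (2.1), $y=J_{r_k/2}((x_k+y)/2)$. Uniform convexity therefore gives $c>0$, depending only on $E$, $\delta'$ and $\rho$, such that

$$\|y-p\|\le\Big\|\frac{x_k+y}2-p\Big\|\le\|x_k-p\|-c.$$

For large $k$ of this kind,

$$\|x_{k+1}-p\|\le\|x_k-p\|+(\rho+\|u-p\|)|\alpha_k|-\gamma c.$$

For all other $k$, the same inequality holds without the last term. Summing over $[m,n]$ shows that $B=(\rho+(\rho+\|u-p\|)\Lambda)/(\gamma c)$ works.

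**Step 3.** *There are $c_k\ge0$ and $D_k\ge0$ with $D_k\to0$ and*

$$\alpha_k=c_k+D_k-D_{k+1}.\tag{3.3}$$

Put

$$S_k=\sum_{j<k}\alpha_j,\qquad M_k=\max_{j\le k}S_j,\qquad c_k=M_{k+1}-M_k,\qquad D_k=M_k-S_k.$$

Then (3.3) holds. By (C2), the indices at which the maxima $M_k$ are attained tend to infinity. Hence $D_k\to0$ by (C5).

**Step 4.** *$x_n\to p$.*

We have $x_{k+1}-p=z+\alpha_k(u-p)$ with $\|z\|\le(1-\alpha_k)\|x_k-p\|$. The inequality $\|z+z'\|^2\le\|z\|^2+2\langle z',J(z+z')\rangle$ gives

$$\|x_{k+1}-p\|^2\le e^{-2\alpha_k}\|x_k-p\|^2+2\alpha_kh(x_{k+1}).\tag{3.4}$$

Fix $\lambda>0$. For large $n$, let $m=m(n)$ be the largest index with $\sum_{k=m}^{n-1}|\alpha_k|\ge\lambda$. Then $m(n)\to\infty$, and $\sum_{k=m}^n|\alpha_k|\le\lambda+1$ for large $n$. Put

$$v_k=\exp\Big(-2\sum_{j=k+1}^{n-1}\alpha_j\Big)\quad(m\le k<n),\qquad V=e^{2(\lambda+1)}.$$

Then $0<v_k\le V$, and the total variation of $\{v_k\}$ is at most $2V(\lambda+1)$. Iterating (3.4) and using (C6), we get

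$$\|x_n-p\|^2\le\rho^2e^{-2(\lambda-K')/K}+2\sum_{k=m}^{n-1}\alpha_kv_kh(x_{k+1}).\tag{3.5}$$

Let $\varepsilon>0$, and take $\delta$, $L$, $G$ and $g$ from Lemma 2.4. Put $\zeta_k=v_kg(x_{k+1})$, so that $-HV\le\zeta_k\le0$. Step 2, with $\Lambda=\lambda+1$, yields

$$\sum_{k=m}^{n-1}\alpha_kv_kh(x_{k+1})\le\sum_{k=m}^{n-1}\alpha_k\zeta_k+\varepsilon V(\lambda+1)+2HVB\sup_{k\ge m}|\alpha_k|.\tag{3.6}$$

By (3.2) and the Lipschitz property of $g$, the total variation of $\zeta_m,\dots,\zeta_{n-1}$ is bounded by a constant $C$ independent of $n$. Since $c_k\zeta_k\le0$, (3.3) and summation by parts give

$$\begin{aligned}
\sum_{k=m}^{n-1}\alpha_k\zeta_k&\le D_m\zeta_m-D_n\zeta_{n-1}+\sum_{k=m+1}^{n-1}D_k(\zeta_k-\zeta_{k-1})\\
&\le(2HV+C)\sup_{k\ge m}D_k.
\end{aligned}$$

The last expression tends to $0$ as $n\to\infty$. Combining this with (3.5) and (3.6), we obtain

$$\limsup_{n\to\infty}\|x_n-p\|^2\le\rho^2e^{-2(\lambda-K')/K}+2\varepsilon V(\lambda+1).$$

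Let $\varepsilon\to0$ and then $\lambda\to\infty$. □

## 4. The necessity of the conditions

**Theorem 4.1.** *Assume (C0). Suppose that (1.1) converges to $Pu$ whenever $E$ is a smooth, strictly convex space of dimension at most two, $A:E\to E$ is Lipschitz and m-accretive with a zero, and $u,x_1\in E$. Then (C1), (C2), (C5) and (C6) hold.*

*Proof.* Put

$$\omega_{n,k}=\prod_{i=k+1}^n(1-\alpha_i)>0,\qquad\Lambda_n=\sum_{k=1}^n\omega_{n,k}|\alpha_k|.$$

**Step 1.** *Condition (C1) holds, and $\omega_{n,k}\to0$ as $n\to\infty$ for each $k\ge0$.*

Take $E=\mathbb R$, $A=I$ and $u=1$. Then $x_n\to0$ and

$$|\alpha_n|\le|x_{n+1}|+(1+|\alpha_n|)|x_n|,$$

which gives (C1). Next take $A=0$ and $x_1\ne u$. Then $Pu=u$ and $x_{n+1}-u=\omega_{n,0}(x_1-u)$. Hence $\omega_{n,k}=\omega_{n,0}/\omega_{k,0}\to0$.

**Step 2.** *Construction of a norm and an operator in the plane.*

Let $w_0=1$, and let $w_j\in(0,1]$, $j\ge1$, be arbitrary for the moment. Give $\mathbb R^2$ the norm

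$$N(\xi,\eta)=\sum_{i=0}^\infty2^{-i}\sqrt{w_i^2\xi^2+\eta^2}.$$

This norm is strictly convex and even in each variable. It is $C^1$ away from the origin, because the series of gradients converges uniformly there.

At $(1,w_j)$ we have $1/\sqrt2\le\partial_\xi N\le2$ and $2^{-j}/\sqrt2\le\partial_\eta N\le2$. Thus

$$\kappa_j:=\frac{\partial_\eta N(1,w_j)}{\partial_\xi N(1,w_j)}\in\Big[\frac{2^{-j}}3,\,3\Big].$$

The functional $\xi+\kappa_j\eta$ attains its norm at $(1,w_j)$. So the projection onto $\mathbb R(1,w_j)$ along $(-\kappa_j,1)$ has norm one. For $j\ge1$ define

$$Q_j^\pm(\xi,\eta)=(\xi,\eta)-\frac{(\pm\eta-w_j\xi)^+}{1+\kappa_jw_j}\,(-\kappa_j,\pm1).$$

The mapping $Q_j^+$ equals this projection on one closed half-plane and the identity on the opposite one. Hence it is nonexpansive, and by symmetry so is $Q_j^-$. (Retractions of normed planes of this kind go back to Karlovitz [5].) The mapping $Q_0(\xi,\eta)=(\xi,0)$ is nonexpansive too. Put

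$$A=3(I-T),\qquad T=\frac13\Big(Q_0+\sum_{j=1}^\infty2^{-j}(Q_j^++Q_j^-)\Big).$$

Since $T$ is nonexpansive, $A$ is Lipschitz and m-accretive.

Write $A(\xi,\eta)=(-\sigma(\xi,\eta),\nu(\xi,\eta))$. Then $\sigma\ge0$ everywhere. For $\xi\ge0$ and every $j\ge1$, the definition gives

$$\sigma(\xi,\eta)\ge\frac{4^{-j}}{12}(|\eta|-w_j\xi),\qquad\nu(\xi,\eta)=\theta\eta\ \text{ for some }\theta\in[1,2].\tag{4.1}$$

Also $\sigma>0$ when $\xi<0$, and $A(\xi,0)=0$ when $\xi\ge0$. Therefore $F=\{(\xi,0):\xi\ge0\}$.

Take $u=(1,1)$. Accretivity gives $\langle u-J_tu,J(J_tu-q)\rangle\ge0$ for $q\in F$. Let $t\to\infty$, take $q=(1,0)$ and write $Pu=(\xi,0)$. Since $\partial_\eta N(1,0)=0$, we get $-(\xi-1)^2\ge0$. Thus $Pu=(1,0)$.

**Step 3.** *The sequence $\{\Lambda_n\}$ is bounded.*

Suppose not. Choose $n_1<n_2<\cdots$ with $\Lambda_{n_j}\ge8^j$, and use Step 2 with

$$w_j=\min\Big\{1,\Big(\sum_{k=1}^{n_j}\omega_{n_j,k}r_k\Big)^{-1}\Big\}.$$

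By hypothesis $x_k=(\xi_k,\eta_k)\to(1,0)$. Hence also $y_k=J_{r_k}x_k=(\xi'_k,\eta'_k)\to(1,0)$. Choose $m$ and $\gamma>0$ such that

$$0\le\xi'_k\le2,\qquad|\alpha_k|\le1,\qquad\gamma_k\ge\gamma\qquad(k\ge m).$$

Put $C_0=2+1/\inf_kr_k$. From $x_k=y_k+r_kAy_k$ and (4.1), for $k\ge m$,

$$\xi'_k=\xi_k+r_k\sigma(y_k),\qquad|\eta'_k|\le|\eta_k|\le C_0r_k|\eta'_k|.$$

Consequently

$$r_k\sigma(y_k)\ge\frac{4^{-j}}{12}\Big(\frac{|\eta_k|}{C_0}-2w_jr_k\Big).\tag{4.2}$$

The second coordinate of (1.1) reads $\eta_{k+1}=\alpha_k+\beta_k\eta_k+\gamma_k\eta'_k$. Hence $|\alpha_k|\le|\eta_{k+1}|+2|\eta_k|$. Multiply by $\omega_{n,k}$, use $\omega_{n,k}\le2\omega_{n,k+1}$, and sum over $m\le k<n$. The remaining terms of $\Lambda_n$ tend to $0$ by Step 1, so

$$\Lambda_n\le4\sum_{k=m}^n\omega_{n,k}|\eta_k|+o(1).\tag{4.3}$$

The first coordinate of (1.1) reads

$$\xi_{k+1}-1=(1-\alpha_k)(\xi_k-1)+\gamma_kr_k\sigma(y_k).$$

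Since $\sigma\ge0$, it follows that

$$\xi_{n+1}-1\ge\omega_{n,m-1}(\xi_m-1)+\gamma\sum_{k=m}^n\omega_{n,k}r_k\sigma(y_k).$$

Take $n=n_j$. By (4.2), (4.3) and the choice of $w_j$,

$$\xi_{n_j+1}-1\ge o(1)+\frac{\gamma\,4^{-j}}{12}\Big(\frac{8^j-o(1)}{4C_0}-2\Big)\longrightarrow\infty.$$

This contradicts $\xi_n\to1$.

**Step 4.** *Conditions (C6) and (C2) hold.*

Choose $L\ge1$ with $\Lambda_n\le L$ for all $n$. Since $\Lambda_k=(1-\alpha_k)\Lambda_{k-1}+|\alpha_k|$ and $\Lambda_0=0$, we have

$$\frac{1+\Lambda_k}{1+\Lambda_{k-1}}=1+\delta_k,\qquad\delta_k=-\alpha_k+\frac{|\alpha_k|+\alpha_k}{1+\Lambda_{k-1}}\ge\frac{|\alpha_k|-L\alpha_k}{1+L},$$

and $|\delta_k|\le|\alpha_k|$. For large $k$ we have $|\alpha_k|\le1/(2+2L)$, and then

$$\log(1+\delta_k)\ge\delta_k-\delta_k^2\ge\frac{|\alpha_k|/2-L\alpha_k}{1+L}.$$

Summing, for large $m$ and all $n\ge m$,

$$\sum_{k=m}^n|\alpha_k|\le2L\sum_{k=m}^n\alpha_k+2(1+L)\log(1+L).$$

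Enlarging the additive constant covers the finitely many initial terms and proves (C6). Finally, $\omega_{n,0}\to0$ forces $\sum|\alpha_k|=\infty$. Together with (C6), this gives (C2).

**Step 5.** *Condition (C5) holds.*

Take $E=\mathbb R$, $Ax=\min\{x,0\}$ and $u=-1$. Then $Pu=0$ and $J_rx\ge x$, so

$$1+x_{k+1}\ge(1-\alpha_k)(1+x_k).$$

Since $x_k\to0$, we get $\prod_{k=m}^n(1-\alpha_k)\le1+o(1)$ as $m\to\infty$, uniformly in $n\ge m$. Taking logarithms gives

$$\sum_{k=m}^n(\alpha_k+\alpha_k^2)\ge-o(1).$$

With $\varepsilon_m=\sup_{k\ge m}|\alpha_k|$, condition (C6) now yields

$$(1+K\varepsilon_m)\sum_{k=m}^n\alpha_k\ge-o(1)-K'\varepsilon_m.$$

This proves (C5). □

*Proof of the Main Theorem.* Statement 1 implies statement 2 by Lemma 2.1 and Theorem 3.1(b). Statement 2 implies statement 3, because a finite-dimensional smooth, strictly convex space is uniformly smooth and uniformly convex. Statement 3 implies statement 1 by Theorem 4.1. The last assertion is Theorem 3.1(a). □

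**Remark 1.** (i) Under (C0), (C1) and (C2), Step 4 and Lemma 2.3 show that (C6) is equivalent to $\sup_n\Lambda_n<\infty$. This is the Silverman–Toeplitz row condition [4] for the summability matrix $(\alpha_k\omega_{n,k})$. Here it is forced by a nonlinear operator, although the anchor is constant.

(ii) The norm in Step 2 depends on the parameters. We do not claim that (C6) is necessary for convergence in one prescribed space, such as a Hilbert space.

(iii) The following weights, defined for large $n$, show that (C5) and (C6) are independent.

- The sequence $1/n+(-1)^n/n^s$, $s>0$, satisfies (C1), (C2) and (C5). It satisfies (C6) exactly when $s\ge1$.
- The sequence $(1+c\sin(\log n))/n$ satisfies (C1), (C2) and (C6). It satisfies (C5) exactly when $|c|\le1$.
- The sequence $(1+c\sin(\log^2n))/n$ satisfies all four conditions for every real $c$, because $\sum\sin(\log^2n)/n$ converges by comparison with the Fresnel integral.

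## 5. Some applications

We first return to the scheme with the anchor inside the resolvent.

**Theorem 5.1.** *Let $\alpha_n<1$, $\beta_n\in[0,1)$ and $r_n>0$, with $\alpha_n\to0$, $\limsup\beta_n<1$ and $\liminf r_n>0$. Then the Main Theorem holds for (1.2), with the conditions in statement 1 imposed on $b_n=(1-\beta_n)\alpha_n$.*

*Proof.* The parameters (1.3) satisfy

$$1-\tilde\alpha_n-\tilde\beta_n=(1-\alpha_{n+1})(1-\beta_n)>0,\qquad\tilde\beta_n\ge0,\qquad\tilde\beta_n-\beta_n\to0,\qquad\tilde\alpha_n\to0.$$

So they satisfy (C0) and (C1), and they inherit (C3) when it holds. The correspondence $x_1\mapsto z_1$ is bijective, and $x_n\to Pu$ if and only if $z_n\to Pu$. It remains to show that (C2), (C5) and (C6) hold together for $\{\tilde\alpha_n\}$ exactly when they do for $\{b_n\}$.

Choose $\bar\beta<1$ that bounds $\beta_k$ and $\tilde\beta_k$ for large $k$. For these $k$,

$$|\tilde\alpha_k|\le|\alpha_{k+1}|+|\alpha_k|,\qquad|\alpha_{k+1}|\le|\tilde\alpha_k|+\bar\beta|\alpha_k|,\qquad(1-\bar\beta)|\alpha_k|\le|b_k|\le|\alpha_k|.$$

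Hence the sums of $|\tilde\alpha_k|$, $|b_k|$ and $|\alpha_k|$ over any interval are comparable, up to fixed multiplicative and additive constants. Furthermore,

$$\tilde\alpha_k-b_k=\alpha_{k+1}-\alpha_k+(\beta_k-\tilde\beta_k)\alpha_k.$$

So there are $\varepsilon_m\to0$ such that

$$\Big|\sum_{k=m}^n\tilde\alpha_k-\sum_{k=m}^nb_k\Big|\le\varepsilon_m\Big(1+\sum_{k=m}^n|\alpha_k|\Big).\tag{5.1}$$

Suppose that one of the two sequences satisfies (C6). For large $m$, the error in (5.1) can be absorbed into the sum of absolute values, so the other satisfies (C6) too.

Under (C6), the right side of (5.1) is at most $\varepsilon_m(C\Sigma+C')$, where $\Sigma$ is either of the two signed sums and $C,C'$ are constants. Thus (C5) transfers as well. Finally, under (C6), condition (C2) for either sequence is equivalent to $\sum|\alpha_k|=\infty$. □

For nonnegative weights, convergence for every anchor implies convergence of the viscosity iteration for every contraction (Suzuki [13]; see also [10, Section 4]). For signed weights, the same comparison argument works under a restriction on the contraction coefficient. Consider

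$$y_{n+1}=\alpha_nf(y_n)+\beta_ny_n+(1-\alpha_n-\beta_n)J_{r_n}y_n.\tag{5.2}$$

**Theorem 5.2.** *Under the hypotheses of Theorem 3.1, let $K$ be a constant for which (C6) holds. Let $f:E\to E$ be $\ell$-Lipschitz with $\ell K<1$. Then, for every $y_1\in E$, the sequence (5.2) converges strongly to the unique point $x^*$ with $x^*=Pf(x^*)$.*

*Proof.* Since $\ell<1$, the mapping $Pf$ is a contraction, so $x^*$ exists and is unique. Let $\{x_n\}$ satisfy (1.1) with $u=f(x^*)$. By Theorem 3.1, $x_n\to x^*$. For $d_n=\|y_n-x_n\|$ we have

$$d_{n+1}\le(1-\alpha_n+\ell|\alpha_n|)d_n+\ell|\alpha_n|\,\|x_n-x^*\|.$$

Lemma 2.3 applies with $b_n=\alpha_n-\ell|\alpha_n|$ and $\theta=1/K-\ell>0$. Hence $d_n\to0$. □

The critical coefficient $1/K$ cannot be increased.

**Theorem 5.3.** *Let $K>1$ and $1/K<\ell<1$, and put $\beta_n=1/2$ and $r_n=1$. There are weights satisfying (C0), (C1), (C2), (C5), and (C6) with constant $K$, with the following property. For some bounded linear m-accretive operator on a Hilbert space, some linear $f$ of norm $\ell$ and some $y_1$, the sequence (5.2) is unbounded.*

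*Proof.* Regard the complex sequence space $\ell^2$ as a real Hilbert space. Put $Az=(i\tau_jz_j)_j$ and $f(z)=\ell\bar z$, where the numbers $\tau_j\in(0,\pi]$ are chosen below. A step of (5.2) with weight $\alpha$ acts on a coordinate with frequency $\tau$ by the real-linear mapping

$$T_{\alpha,\tau}z=\alpha\ell\bar z+\Big(\frac12+\frac{1/2-\alpha}{1+i\tau}\Big)z.$$

This mapping is invertible for $|\alpha|\le1/4$, since the coefficient of $z$ has modulus at least $1/2$.

Call the following list of weights a $(\delta,L)$-*cycle*: first $(K+1)\delta$, then $L$ zeros, then $-(K-1)\delta$, then $L$ zeros. Take $\tau=\pi/L$ and let $L\to\infty$. Then

$$T_{0,\tau}^Lz\to-iz,\qquad T_{\alpha,\tau}z\to(1-\alpha)z+\alpha\ell\bar z.$$

So the mapping produced by one cycle tends to a mapping that multiplies real numbers by

$$-\big(1-(1-\ell)(K+1)\delta\big)\big(1+(1+\ell)(K-1)\delta\big).$$

The modulus of this number is $1+2(\ell K-1)\delta+O(\delta^2)$, which exceeds $1$ for small $\delta>0$.

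Choose such numbers $\delta_j\downarrow0$ with $(K+1)\delta_j\le1/4$. By continuity of the spectral radius, we can choose $L_j$ so that the $(\delta_j,L_j)$-cycle has spectral radius greater than $1$ at the frequency $\tau_j=\pi/L_j$.

Now define the weights in stages. Stage $j$ consists of $N_j\ge1/\delta_j$ consecutive $(\delta_j,L_j)$-cycles. The earlier stages act invertibly on the $j$th coordinate. We can therefore take $N_j$ so large that the bounded linear mapping $y_1\mapsto y_n$ has norm at least $j$ at the end of stage $j$. By the uniform boundedness principle, $\{y_n\}$ is unbounded for some $y_1$.

A cycle of stage $j$ has sum $2\delta_j$ and absolute sum $2K\delta_j$. Every interval consists of complete cycles and at most two incomplete ones. Hence the weights satisfy (C0), (C1), (C2), (C5), and (C6) with constant $K$. □

**Remark 2.** With the parameters of Theorem 5.3, the anchored iteration (1.1) converges for every anchor, by Theorem 3.1. So the passage from anchors to arbitrary contractions fails for signed weights, even in Hilbert spaces. Theorems 5.2 and 5.3 leave open the boundary case $\ell K=1$ with $K>1$.

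## References

[1] K. Aoyama and M. Toyoda, *Approximation of zeros of accretive operators in a Banach space*, Israel J. Math. **220** (2017), 803–816.

[2] C. E. Chidume and C. O. Chidume, *Iterative approximation of fixed points of nonexpansive mappings*, J. Math. Anal. Appl. **318** (2006), 288–295.

[3] B. Halpern, *Fixed points of nonexpanding maps*, Bull. Amer. Math. Soc. **73** (1967), 957–961.

[4] G. H. Hardy, *Divergent Series*, Clarendon Press, Oxford, 1949.

[5] L. A. Karlovitz, *The construction and application of contractive retractions in 2-dimensional normed linear spaces*, Indiana Univ. Math. J. **22** (1972), 473–481.

[6] E. J. McShane, *Extension of range of functions*, Bull. Amer. Math. Soc. **40** (1934), 837–842.

[7] OpenAI, *Fixed points of nonexpansive maps in reflexive Banach spaces*, preprint, 2026, github.com/openai/math.

[8] Z. Opial, *Weak convergence of the sequence of successive approximations for nonexpansive mappings*, Bull. Amer. Math. Soc. **73** (1967), 591–597.

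[9] S. Reich, *Strong convergence theorems for resolvents of accretive operators in Banach spaces*, J. Math. Anal. Appl. **75** (1980), 287–292.

[10] Y. Song, *New iterative algorithms for zeros of accretive operators*, J. Korean Math. Soc. **46** (2009), 83–97.

[11] T. Suzuki, *Strong convergence of Krasnoselskii and Mann's type sequences for one-parameter nonexpansive semigroups without Bochner integrals*, J. Math. Anal. Appl. **305** (2005), 227–239.

[12] T. Suzuki, *A sufficient and necessary condition for Halpern-type strong convergence to fixed points of nonexpansive mappings*, Proc. Amer. Math. Soc. **135** (2007), 99–106.

[13] T. Suzuki, *Moudafi's viscosity approximations with Meir–Keeler contractions*, J. Math. Anal. Appl. **325** (2007), 342–352.

[14] W. Takahashi, *Nonlinear Functional Analysis: Fixed Point Theory and its Applications*, Yokohama Publishers, Yokohama, 2000.

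[15] W. Takahashi and Y. Ueda, *On Reich's strong convergence theorems for resolvents of accretive operators*, J. Math. Anal. Appl. **104** (1984), 546–553.

[16] F. Wang, *A note on the regularized proximal point algorithm*, J. Global Optim. **50** (2011), 531–535.

[17] F. Wang and H. Cui, *On the contraction-proximal point algorithms with multi-parameters*, J. Global Optim. **54** (2012), 485–491.
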